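# Sharp Lower Bounds on the Velocities That Meta-Sequential Prediction Needs on a Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

In this study, we determine which velocities a dataset must contain for *meta-sequential prediction* (MSP) to force equivariance on the orbits of an $n$-dimensional torus. For continuous encoders of full row rank, exact prediction from every initial state forces equivariance if and only if the velocities cannot be covered by **two** proper closed subgroups. In particular, the least number of closed directions of motion is $2n-1$, whereas $n$ are enough with action labels. Without the rank assumption, "two" becomes "finitely many", and an encoder with $a\ge2$ rows needs $\Theta(na)$ closed directions. For whitened Lipschitz encoders and small steps, we find the asymptotically optimal constant that bounds the latent equivariance error by the latent prediction loss. We also show that, when the factors vary one at a time, an injective encoder can predict exactly with $O(\sqrt n)$ rows, although an injective equivariant one needs $2n$.

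## 1 Introduction

Learning a symmetry from unlabeled sequences is attractive because it needs neither a hand-designed architecture nor a record of the actions. Miyato, Koyama and Fukumizu [1] proposed to do so by MSP, which fits one linear transition to each encoded sequence and scores it on the following frames. They proved that, for a torus, a continuous full-rank encoder that predicts every constant-velocity sequence is equivariant on each orbit. They call this property *intra-orbital homogeneity*.

However, their guarantee assumes that every element of the group occurs as a velocity. Actual datasets are poorer. For example, an experimenter may move one joint at a time, or repeat a few fixed motions at different speeds. The question raised in [1], of what a dataset and a model must provide, thus has a quantitative side: how much of the group can be left out?

This paper answers the question with counterexamples and matching positive results. The first row of the table is an elementary baseline, and the other two are Propositions 3.1 and 3.2.

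| Setting | Equivariance is forced for all latent sizes iff the velocities are not covered by | Least number of closed directions |
|---|---|---|
| Labeled actions | one proper closed subgroup | $n$ |
| MSP, full rank | two proper closed subgroups | $2n-1$ |
| MSP, any rank | finitely many proper closed subgroups | $\Theta(na)$ for $a\ge 2$ rows |

The last two rows measure a benefit of the matrix-valued latent space of [1]: full rank makes the required variety of motions independent of the latent size. We will also show that the number $2n-1$ persists for approximate prediction with small steps, even along non-closed directions (Section 3.3). If $q$ of the factors range over intervals, the number for whitened encoders becomes $\max\{2n-1,\,q(q+1)/2\}$ (Section 4.4).

## 2 Related works

Existing guarantees for learning equivariance differ in how the transitions are supervised. The Neural Fourier Transform [2] extends MSP and studies the existence and uniqueness of equivariant features. The homomorphism autoencoder [3] uses labeled actions whose distribution has full support, while [4] uses batches of pairs known to share an action. With labels, operators trained on single transformations can be composed at test time [5]. Meanwhile, [6] points out that latent actions can use different coordinates in different contexts. Our failures occur within a single orbit, and they disappear when suitable velocities are added. We are not aware of an earlier characterization of the sufficient velocity sets for MSP.

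**Phase retrieval and Korn inequalities** A set of vectors in $\mathbb R^n$ has the *complement property* if two hyperplanes through the origin cannot cover it. This condition and the count $2n-1$ come from real phase retrieval [7], as does the constant $\kappa$ of Section 3.3 [8]. Answering a question of Chipot [9], Cassese [10] showed that $2n-1$ scalar measurements of a gradient is the minimum for a Korn inequality on $H^1$. The linear step of our sufficiency proof is the familiar Fourier argument for such inequalities, and Section 4.4 uses Smith's Nullstellensatz argument [11]. Our contribution is to realize the obstruction by actual encoders and to treat arbitrary velocity sets, deficient rank and finite steps.

**Maps controlled along few directions** Maps that preserve, or are affine on, restricted families of lines are studied in [12, 13]. In our problem the target is a non-commutative matrix group, and our main counterexample relies on this. We also borrow classical arguments on nearby subgroups [14], separately polynomial functions [15] and locally almost additive maps [16], and we reprove the cases we need.

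## 3 Learning of equivariant structure from few velocities

**Dataset structure** Let $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, with $n\ge2$, act continuously on the observations. We study one orbit at a time, so we pull the encoder back to the group. An *encoder* is thus a continuous map $\Phi:\mathbb T^n\to\mathbb R^{a\times m}$.

The dataset consists of the sequences $x,x+g,x+2g,\dots$, where $x$ is arbitrary and $g$ belongs to a *velocity set* $S\subset\mathbb T^n$. A *closed direction* is a circle $\{tv:t\in\mathbb R\}$ with $v\in\mathbb Z^n\setminus\{0\}$. It describes one combination of factors, observed at all speeds.

**Prediction and equivariance** Following [1], we say that $\Phi$ *predicts* $S$ if, for all $g\in S$ and all $x$, some matrix $M(g,x)$ satisfies
$$M(g,x)\,\Phi(x+tg)=\Phi(x+(t+1)g),\qquad t=0,1,2,\dots\tag{1}$$
We call $\Phi$ *equivariant* if, for every $g\in\mathbb T^n$, a single matrix sends $\Phi(x)$ to $\Phi(x+g)$ for all $x$. Equivalently, the span of the rows of $\Phi$, viewed as functions of $x$, is translation invariant.

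The translations that preserve this span form a closed subgroup. This gives the first row of the table, because labels allow one matrix to be shared by all sequences with the same velocity. The condition there is necessary, as the encoders $\sin(k\cdot x)$ show.

An encoder has *full rank* if $\Phi(x)$ has rank $a$ everywhere, and it is *whitened* if $\Phi\Phi^{\rm T}=I$. For full rank, the least-squares transition of MSP is $M(g,x)=\Phi(x+g)\Phi(x)^\dagger$. With $x,y$ independent and uniform, the latent versions of the prediction loss and the equivariance error of [1] are
$$\mathcal L(g)=\mathbb E_x\|M(g,x)\Phi(x+g)-\Phi(x+2g)\|_F^2,$$
$$\mathcal E(g)=\mathbb E_{x,y}\|M(g,y)\Phi(x)-\Phi(x+g)\|_F^2 .$$
If $\mathcal L(g)=0$, the row space of the matrix $\Phi(x)$ is unchanged by $x\mapsto x+g$, and $M(g,x+g)=M(g,x)$. For full rank, (1) is therefore equivalent to zero loss on three frames.

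### 3.1 Encoders of full rank

**Proposition 3.1.** *For any $S\subset\mathbb T^n$, the following are equivalent.*

1. *Every full-rank encoder that predicts $S$ is equivariant.*
2. *$S$ is not contained in the union of two proper closed subgroups.*

*If 2 fails, there is a smooth, injective, whitened counterexample with $a=2n+3$ and any $m\ge a$.*

The case $S=\mathbb T^n$ is the result of [1]. Since no group is a union of two proper subgroups, the criterion is easy to apply.

- Closed directions $v_1,\dots,v_N$ suffice exactly when they have the complement property. Any $2n-2$ directions fail, because they split into two sets of $n-1$. Any $2n-1$ directions of which every $n$ are independent succeed.
- Suppose that each sequence varies a prescribed subset of the factors, at arbitrary velocities. This suffices exactly when every *pair* of factors lies in one of the subsets. Indeed, an omitted pair $i,j$ gives $S\subset\{g_i=0\}\cup\{g_j=0\}$. Conversely, each proper subgroup fails to contain some coordinate circle.

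### 3.2 Encoders of arbitrary rank

MSP also makes sense for a vector-valued encoder ($m=1$). By the Cayley–Hamilton theorem, (1) makes the least-squares forecast from $a+1$ frames exact. Longer contexts can thus replace multiplicity for the purpose of prediction, but equivariance then needs more velocities.

**Proposition 3.2.** *(a) Every encoder that predicts $S$, of any size and rank, is equivariant if and only if $S$ is not contained in a finite union of proper closed subgroups.*

*(b) For $a\ge2$, let $N(n,a)$ be the least size of a set of closed directions whose prediction forces equivariance for all encoders with $a$ rows. Then*
$$(n-1)\lfloor a/2\rfloor<N(n,a)\le n\left(\lfloor a/2\rfloor+1\right).$$
*The counterexamples have $m=1$, and $2n$ additional rows make them injective.*

### 3.3 The optimal error bound

A single velocity with a dense trajectory satisfies Proposition 3.1. One might therefore hope to avoid the count $2n-1$ by using irrational directions. We show that this always worsens the dependence of the equivariance error on the loss.

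Let $\nu$ be a probability distribution on the closed unit ball of $\mathbb R^n$. Draw $v\sim\nu$ and, independently, a speed $t$ uniformly from $[-\delta,\delta]$. Put
$$\mathcal L_\delta=\mathbb E\,\mathcal L(tv),\qquad \mathcal E_\delta=\sup_{|g|\le\delta}\mathcal E(g).$$
The supremum includes directions that are absent from the dataset. Define
$$\gamma=\inf_{k\in\mathbb Z^n\setminus\{0\},\ |u|=1}\mathbb E(k\cdot v)^2(u\cdot v)^2,\qquad \kappa=\min_{|\xi|=|u|=1}\mathbb E(\xi\cdot v)^2(u\cdot v)^2 .$$
Then $\kappa\le\gamma\le1$, and $\kappa>0$ exactly when the support of $\nu$ has the complement property.

For $K\ge b\ge1$, call a full-rank encoder *$(b,K)$-regular* if its $a$ singular values always lie in $[1,b]$ and $\|\Phi(x+g)-\Phi(x)\|_{\rm op}\le K|g|$. The case $b=1$ is the whitened case.

**Proposition 3.3.** *(a) For each $\varepsilon>0$ there is $c_\varepsilon>0$, depending on nothing else, with the following property. If $\kappa>0$ and $0<K\delta\le c_\varepsilon\kappa^2/n^2$, every $(b,K)$-regular encoder satisfies*
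$$\mathcal E_\delta\le\frac{(10+\varepsilon)\,b^2}{\gamma\,\delta^2}\,\mathcal L_\delta .$$

*(b) For every $\nu$ with $\kappa>0$ and every $\varepsilon>0$, some smooth, injective, whitened encoder satisfies $\mathcal E_\delta>(10-\varepsilon)\mathcal L_\delta/(\gamma\delta^2)$ for all small $\delta$.*

*(c) Suppose that $\kappa=0$, as happens whenever $\nu$ is supported on at most $2n-2$ lines through the origin. For each $\eta\in(0,1]$, there are arbitrarily small $\delta$ and injective $(1,\eta/\delta)$-regular encoders with*
$$\mathcal E_\delta\ge c_n\eta^2,\qquad \mathcal L_\delta\le C_n\,\delta^{2+2/(n-1)},$$
*where $c_n,C_n>0$ depend only on $n$.*

Thus a bound of order $\mathcal L_\delta/\delta^2$ for small steps requires $2n-1$ directions, closed or not. When it holds, its optimal asymptotic constant over whitened encoders of all sizes is $10/\gamma$.

## 4 Examples

In this section we construct the encoders behind the lower bounds. The remaining proofs are in Appendix A. Recall that every proper closed subgroup lies in some $H_k=\{g:k\cdot g\in2\pi\mathbb Z\}$ with $k\in\mathbb Z^n\setminus\{0\}$.

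### 4.1 The gimbal encoder

Let $R_1(\cdot)$ and $R_3(\cdot)$ be the rotations of $\mathbb R^3$ about the first and third axes. For nonzero $k,l\in\mathbb Z^n$, put
$$F(x)=R_3(k\cdot x)\,R_1(l\cdot x).$$
Write $\alpha=k\cdot g$ and $\beta=l\cdot g$. Then $M(g,x)=R_3(\alpha)J(k\cdot x)$, where $J(\phi)$ is the rotation by $\beta$ about $w=(\cos\phi,\sin\phi,0)$:
$$J(\phi)=\cos\beta\,I+\sin\beta\,[w]_\times+(1-\cos\beta)\,ww^{\rm T}.$$
Here $[w]_\times$ is the cross-product matrix. With $\sigma=1-\cos\alpha$ and $\omega=1-\cos\beta$, separating the skew and symmetric parts gives
$$\|J(\phi+\alpha)-J(\phi)\|_F^2=4\sigma\sin^2\beta+2\omega^2\sin^2\alpha=8\sigma\omega-2\sigma^2\omega^2 .$$
This is $\mathcal L(g)$. Its average over a uniform angle $\alpha$ is $\mathcal E(g)$. Hence
$$\mathcal L(g)\le8\sigma\omega\le2(k\cdot g)^2(l\cdot g)^2,\qquad \mathcal E(g)=8\omega-3\omega^2.\tag{2}$$
So $F$ predicts $H_k\cup H_l$, although its equivariance error averages to $7/2$ over $\mathbb T^n$.

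Now take the block-diagonal sum of $F$ with the $n$ plane rotations by $x_1,\dots,x_n$, and pad it with zero columns. This preserves (2) and gives a $(1,|k|+|l|)$-regular encoder with $a=2n+3$. It is injective, so the predicted frames can also be decoded without error.

### 4.2 Vector-valued encoders

Suppose that $S\subset H_{k_1}\cup\dots\cup H_{k_s}$. Replacing the $k_i$ by multiples, we may assume that the $\pm k_i$ are distinct and are not unit vectors. Let $\Phi:\mathbb T^n\to\mathbb R^{2s}$ have the coordinates
$$1,\qquad \sin(k_i\cdot x)\quad(1\le i\le s),\qquad \cos(k_i\cdot x)-\cos(k_1\cdot x)\quad(2\le i\le s).$$
Their span $V$ omits $\cos(k_1\cdot x)$, which is a translate of $\sin(k_1\cdot x)$. So $\Phi$ is not equivariant.

On the other hand, $V+\mathbb R\cos(k_i\cdot x)$ is translation invariant for every $i$, and the added function is constant on each coset of $H_{k_i}$. For $g\in H_{k_i}$, every coordinate of $\Phi(\cdot+g)$ therefore agrees on such a coset with a member of $V$. This is (1). Both conclusions remain true after appending the $2n$ coordinates $\cos x_j,\sin x_j$, which make $\Phi$ injective.

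### 4.3 Prediction with fewer rows than equivariance allows

A narrow latent space might be expected to exclude such solutions. When the factors vary one at a time, it can instead exclude all the injective equivariant ones.

**Proposition 4.1.** *Let $S$ consist of the $n$ coordinate directions. Some smooth injective $\Phi:\mathbb T^n\to SO(a)$ with $a=4\lceil\sqrt{n/2}\,\rceil$ predicts $S$. Every injective full-rank encoder that predicts $S$ has $a\ge\sqrt n$. Every injective equivariant encoder has $a\ge2n$, whatever $m$ is.*

For instance, $50$ factors can be predicted exactly with $20$ rows, while equivariance needs $100$.

### 4.4 Extension to factors with bounded ranges

Factors such as position and scale are not periodic. Consider the domain $\mathbb T^p\times(0,1)^q$ with $p+q=n$, and require prediction and equivariance only while the frames stay in the domain.

**Proposition 4.2.** *Prediction of all real multiples of $v_1,\dots,v_N\in\mathbb Z^n$ forces equivariance for all whitened encoders on this domain if and only if both of the following hold:*

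1. *the $v_j$ have the complement property;*
2. *no nonzero quadratic form in the last $q$ coordinates vanishes on all the $v_j$.*

*The least such $N$ is $\max\{2n-1,\ q(q+1)/2\}$.*

## 5 Discussion & Limitations

**Which sequences should be collected?** Varying one factor at a time is natural for disentanglement, but it never tests whether the matrix for one factor depends on the value of another. Proposition 3.3 offers $\gamma$ as a design criterion that can be evaluated from the velocities alone, when these are known.

**What do the bounds leave open?** The results concern what the MSP objective forces within an orbit when all initial states are available. They do not describe which solution gradient descent selects, how different orbits are aligned, or what happens on finite grids. Proposition 3.3 measures errors in the latent space and needs small steps. Finally, the bounds on $N(n,a)$ have ratio tending to one as $n,a\to\infty$, but we have not determined its exact value.

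## References

[1] T. Miyato, M. Koyama, K. Fukumizu. Unsupervised learning of equivariant structure from sequences. NeurIPS, 2022. arXiv:2210.05972.

[2] M. Koyama, K. Fukumizu, K. Hayashi, T. Miyato. Neural Fourier Transform: a general approach to equivariant representation learning. arXiv:2305.18484.

[3] H. Keurti, H.-R. Pan, M. Besserve, B. F. Grewe, B. Schölkopf. Homomorphism autoencoder: learning group structured representations from observed transitions. arXiv:2207.12067.

[4] T. Schmidt, S. Schneider, M. Bethge. Equivariance by contrast: identifiable equivariant embeddings from unlabeled finite group actions. NeurIPS, 2025. arXiv:2510.21706.

[5] M. Dinh, S. Deny. Latent equivariant operators for robust object recognition: promises and challenges. arXiv:2602.18406.

[6] Y. Jiang, Y. Gu, I. W. Tsang, M. Z. Shou. Olaf-World: orienting latent actions for video world modeling. arXiv:2602.10104.

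[7] R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 2006.

[8] R. Balan, Y. Wang. Invertibility and robustness of phaseless reconstruction. *Appl. Comput. Harmon. Anal.* 38, 2015.

[9] M. Chipot. On inequalities of Korn's type. *J. Math. Pures Appl.* 148, 2021.

[10] G. Cassese. Martingales, laminates and minimal Korn inequalities. arXiv:2512.02784.

[11] K. T. Smith. Formulas to represent functions by their derivatives. *Math. Ann.* 188, 1970.

[12] S. Artstein-Avidan, B. A. Slomka. The fundamental theorems of affine and projective geometry revisited. arXiv:1604.01762.

[13] A. Khare, A. Sah. A tight bound for affine-linearity, via universal ballot matrices. arXiv:2608.22794.

[14] D. Montgomery, L. Zippin. A theorem on Lie groups. *Bull. Amer. Math. Soc.* 48, 1942.

[15] R. S. Palais. Some analogues of Hartogs' theorem in an algebraic setting. *Amer. J. Math.* 100, 1978.

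[16] F. Skof. Sull'approssimazione delle applicazioni localmente δ-additive. *Atti Accad. Sci. Torino* 117, 1983.

[17] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

# Appendix

## A Proofs of the propositions

We write $\tau_gf(x)=f(x+g)$ and $\|f\|^2=\mathbb E_x\|f(x)\|_F^2$, and we denote Fourier coefficients by $\hat f(k)$. Let $\langle g\rangle$ be the closed subgroup generated by $g$. The nonnegative integer multiples of $g$ are dense in it.

We use two facts from [17, §2.8]: semialgebraic maps do not increase dimension, and a semialgebraic set has the same dimension as its Zariski closure.

### A.1 Encoders of full rank

We prepare two lemmas. The first reduces an arbitrary velocity set to finitely many subgroups.

**Lemma A.1.** *Every $S\subset\mathbb T^n$ is covered by finitely many closed subgroups, each of which is a Hausdorff limit of groups $\langle g_j\rangle$ with $g_j\in S$.*

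*Proof.* The Hausdorff closure $\mathcal C$ of $\{\langle g\rangle:g\in S\}$ is compact and consists of closed subgroups. For $H\in\mathcal C$, the torus $\mathbb T^n/H$ has a neighborhood of zero containing no nontrivial subgroup. Thus every subgroup sufficiently close to $H$ is contained in $H$. Finitely many of these neighborhoods cover $\mathcal C$, and their centers cover $S$. ∎

**Lemma A.2.** *Let $\Phi$ be continuous and of full rank on a convex open subset of $\mathbb R^n$. Suppose that it predicts $\mathbb Rv$ for each $v$ in a spanning set $\mathcal V$. Then $\Phi$ is $C^1$, and $A_u:=(\partial_u\Phi)\Phi^\dagger$ satisfies $\partial_u\Phi=A_u\Phi$ for all $u\in\mathbb R^n$. For $v\in\mathcal V$, the function $A_v$ is constant along lines parallel to $v$.*

*Proof.* Fix $v\in\mathcal V$ and $x$, and put $P(t)=M(tv,x)$. By (1) and the rank assumption, $P(jt)=P(t)^j$ for positive integers $j$, wherever defined. Applying (1) from $x-tv$ gives $P(t)P(-t)=I$ for small $t$. So $P(s+t)=P(s)P(t)$ for small commensurable $s,t$, and by continuity for all small $s,t$. Hence $P(t)=e^{tB(x)}$ near zero. The power rule extends this to the whole interval, so
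$$\Phi(x+tv)=e^{tB(x)}\Phi(x).$$

We have $B(x)=t^{-1}\log M(tv,x)$ for a small $t$ that can be chosen locally uniformly in $x$. Thus $B$ is continuous. Differentiating the display shows that $\partial_v\Phi=B\Phi$ and that $B$ is constant along the line. Since $\mathcal V$ spans, $\Phi$ is $C^1$, and the identity for general $u$ follows by linearity. ∎

*Proof of Proposition 3.1.* If condition 2 fails, Section 4.1 gives the counterexample. Assume condition 2, and let a full-rank $\Phi$ predict $S$.

The set of all velocities that $\Phi$ predicts is closed, because $M$ is continuous. It is also stable under positive integer multiples. It therefore contains the subgroups $G_1,\dots,G_r$ given by Lemma A.1. Let $\mathcal V\subset\mathbb R^n$ be the union of their Lie algebras.

We claim that $\mathcal V$ has the complement property. Otherwise, each Lie algebra lies in one of two hyperplanes. For each hyperplane, the sum of the corresponding $G_i$ is a compact subgroup whose Lie algebra lies in that hyperplane. These two proper subgroups cover $S$, a contradiction.

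Apply Lemma A.2 to the periodic lift of $\Phi$, and fix $k\in\mathbb Z^n\setminus\{0\}$. For $v\in\mathcal V$ with $k\cdot v\ne0$, constancy along $v$ gives $\hat A_v(k)=0$. These $v$ span $\mathbb R^n$ by the complement property, so $\hat A_u(k)=0$ for all $u$. Every $A_u$ is thus constant, and $\Phi(x+u)=e^{A_u}\Phi(x)$. ∎

### A.2 Encoders of arbitrary rank

**Lemma A.3.** *Let $s\ge1$ and $N=ns$. There are nonzero $v_1,\dots,v_N\in\mathbb Z^n$, the first $n$ of them independent, with the following property. On any set of $2s+1$ distinct points $\{0,\pm k_1,\dots,\pm k_s\}\subset\mathbb R^n$, some map $k\mapsto k\cdot v_j$ is injective.*

*Proof.* Scale $\mathbf k=(k_1,\dots,k_s)$ to the unit sphere of $\mathbb R^{ns}$. Failure means that each $v_j$ is orthogonal to one of the nonzero vectors $k_i$ or $k_i\pm k_{i'}$, $i\ne i'$. There are finitely many patterns of such choices. For each pattern, the pairs $(\mathbf k,(v_j))$ form a semialgebraic set of dimension
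$$(ns-1)+N(n-1)=Nn-1.$$
All failing tuples therefore lie in a proper algebraic subset of $\mathbb R^{Nn}$. So do the tuples with a zero vector or with $v_1,\dots,v_n$ dependent. Some integer point avoids these subsets. ∎

**Lemma A.4.** *A function on $\mathbb T^n$ that is a trigonometric polynomial in each variable separately is a trigonometric polynomial.*

*Proof.* By induction, $f(y,t)$ is a trigonometric polynomial in $y\in\mathbb T^{n-1}$ for each $t\in\mathbb T$. For some $d$, its degree is at most $d$ for infinitely many $t$. Choose an interpolation formula $P(y)=\sum_iP(y_i)L_i(y)$ for trigonometric polynomials of degree at most $d$. For fixed $y$, the difference $f(y,t)-\sum_if(y_i,t)L_i(y)$ is a trigonometric polynomial in $t$ with infinitely many zeros. Hence it vanishes identically. ∎

*Proof of Proposition 3.2.* Section 4.2 proves necessity in (a). It also proves the lower bound in (b), since any $(n-1)s$ closed directions lie in $s$ subgroups $H_{k_i}$. Take $s=\lfloor a/2\rfloor$, and add a zero row if $a$ is odd.

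*Sufficiency in (a).* One of the subgroups in Lemma A.1 must be $\mathbb T^n$, so $\langle g_j\rangle\to\mathbb T^n$ for some $g_j\in S$. Let $V$ be the span of the rows of $\Phi$. Fix $f\in V$ and $h\in\mathbb T^n$, and choose nonnegative integer multiples $h_j$ of $g_j$ with $h_j\to h$. Iterating (1) and using continuity, we obtain $f_j\in V$ that agrees with $\tau_{h_j}f$ on $\langle g_j\rangle$.

The unit ball of the finite-dimensional space $V$ is equicontinuous. So, for large $j$, every $\psi\in V$ satisfies $\sup_{\mathbb T^n}|\psi|\le2\sup_{\langle g_j\rangle}|\psi|$. The $f_j$ are therefore bounded, and a subsequence converges uniformly in $V$. Its limit is $\tau_hf$, which proves equivariance.

*Upper bound in (b).* Use Lemma A.3 with $s=\lfloor a/2\rfloor+1$. Let $v$ be one of its vectors, and apply (1) to $g=v$ modulo $2\pi\mathbb Z^n$. The nonnegative integers are dense modulo $2\pi$, so (1) holds for all real $t$. The Fourier coefficients $\Phi_c(x)$ of $t\mapsto\Phi(x+tv)$ then satisfy
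$$M(v,x)\,\Phi_c(x)=e^{ic}\,\Phi_c(x),\qquad c\in\mathbb Z.\tag{3}$$
The numbers $e^{ic}$ are distinct. Hence, for each $x$, at most $a$ of these coefficients are nonzero.

By Lemma A.4, $\Phi(\sum_{i\le n}t_iv_i)$ is a trigonometric polynomial. The map $t\mapsto\sum_{i\le n}t_iv_i$ is a surjective homomorphism of tori, so $\Phi$ is a trigonometric polynomial as well. Write $\Phi(x)=\sum_{k\in\Lambda}C_ke^{ik\cdot x}$ with $C_k\ne0$ and $\Lambda=-\Lambda$.

For each $c\in\Lambda\cdot v$, the function $\Phi_c(x)=\sum_{k\cdot v=c}C_ke^{ik\cdot x}$ is nonzero almost everywhere. Thus $|\Lambda\cdot v_j|\le a<2s$ for every $j$. By Lemma A.3, $\Lambda$ contains fewer than $s$ nonzero pairs $\pm k$. Enlarging it to $s$ pairs and using the lemma again, we find $v=v_j$ that separates all of $\Lambda$.

Now (3) at $x=0$ reads $M(v,0)C_k=e^{ik\cdot v}C_k$, with distinct eigenvalues. Given $g$, Lagrange interpolation provides a polynomial in $M(v,0)$ that sends each $C_k$ to $e^{ik\cdot g}C_k$. The real part of this matrix sends $\Phi(x)$ to $\Phi(x+g)$ for all $x$. ∎

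### A.3 The optimal error bound

*Proof of Proposition 3.3(a).* Throughout, $c$ and $C$ are positive absolute constants. Fix $\theta\in(0,1/2]$, to be chosen in terms of $\varepsilon$, and take $c_\varepsilon=\theta^3$. Put
$$\lambda=\frac{\theta\sqrt\kappa}{n},\qquad \eta=K\delta\le\theta\lambda^2\kappa,\qquad T=\frac{\sqrt{\mathcal L_\delta}}{\delta\sqrt\gamma}.$$
Write $M_g=M(g,\cdot)$, let $\bar M_g$ be its mean, and define
$$U_g=M_g-\bar M_g,\qquad \Pi=\Phi^\dagger\Phi,\qquad Z_g=(\tau_g\Phi)(I-\Pi).$$
Then $\tau_g\Phi=M_g\Phi+Z_g$, and the rows of $Z_g$ are orthogonal to those of $\Phi$. Consequently,
$$\mathcal L(g)\ge\|Z_g\|^2+\|(\tau_g-1)U_g\|^2,\qquad \mathcal E(g)\le\|Z_g\|^2+2b^2\|U_g\|^2.\tag{4}$$
Let $D$ and $Z$ be the suprema of $\|U_g\|$ and $\|Z_g\|$ over $|g|\le\delta$. Both are finite. We will bound them in terms of $T$.

*Step 1: the row space.* For $k\ne0$, put $\rho_k=\min(1,\delta|k|)$. For real $s$ and $j\in\{2,4\}$, we have $\mathbb E_t|e^{its}-1|^j\ge c\min(1,|\delta s|^j)$. Also $\min(1,\delta|k\cdot v|)\ge\rho_k|k\cdot v|/|k|$. The random velocity $h=tv$ therefore satisfies
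$$\mathbb E_h|e^{ik\cdot h}-1|^j\ge c\,\kappa\,\rho_k^j,\qquad j\in\{2,4\}.\tag{5}$$
Meanwhile, $|e^{ik\cdot g}-1|\le2\rho_k$ for $|g|\le\delta$. The projections $\Pi$ and $\tau_g\Pi$ have equal rank, so
$$\tfrac12\|\tau_g\Pi-\Pi\|^2\le\|Z_g\|^2\le\tfrac{b^2}2\|\tau_g\Pi-\Pi\|^2 .$$
Parseval's identity for $\Pi$, with (4) and (5), gives $Z\le Cb\sqrt{\mathcal L_\delta/\kappa}$. Since $\sqrt{\mathcal L_\delta}\le\delta T$ and $\delta\le b\delta\le\eta$, we obtain
$$Z+\sqrt{\mathcal L_\delta}\le C\theta\lambda^2\sqrt\kappa\,T.\tag{6}$$

*Step 2: composition.* Let $|g|,|h|\le\delta$. From $M_{g+h}=(\tau_gM_h)M_g+(\tau_gZ_h)\Phi^\dagger$, we get
$$M_{g+h}-\tau_gM_h-M_g+I=(\tau_gM_h-I)(M_g-I)+(\tau_gZ_h)\Phi^\dagger .$$
Up to a constant matrix, the first product on the right equals $(\tau_gU_h)(M_g-I)+(\bar M_h-I)U_g$. The operator norms of $M_g-I$ and $\bar M_h-I$ are at most $\eta$, and that of $\Phi^\dagger$ is at most $1$. Removing the mean does not increase the $L^2$ norm, so
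$$\|U_{g+h}-\tau_gU_h-U_g\|\le\Delta:=2\eta D+Z\le C\theta\lambda^2\sqrt\kappa\,(D+T).\tag{7}$$

*Step 3: high frequencies.* Let $Q$ be the projection onto the frequencies with $\delta|k|>\lambda$. Using (7) in both orders shows that $(\tau_h-1)U_g$ and $(\tau_g-1)U_h$ differ by at most $2\Delta$. Apply $\tau_h-1$ and use (4):
$$\|(\tau_h-1)^2U_g\|\le2\sqrt{\mathcal L(h)}+4\Delta .$$
By (5), the root mean square of the left side over $h=tv$ is at least $c\sqrt\kappa\,\lambda^2\|QU_g\|$. Hence (6) and (7) give
$$\|QU_g\|\le C\theta(D+T).\tag{8}$$

*Step 4: low frequencies are almost linear in the velocity.* Put $w(g)=(1-Q)U_g$, so that $w(0)=0$. Since $\|(\tau_g-1)w(h)\|\le\lambda D$, (7) implies
$$\|w(g+h)-w(g)-w(h)\|\le\Delta':=\Delta+\lambda D\le C\lambda(D+T).$$
Let $B$ be the linear map from $\mathbb R^n$ to $L^2$ with $B(\delta e_i)=w(\delta e_i)$. Fix $i$, let $z(t)=w(te_i)-B(te_i)$, and let $z_*=\max_{[0,\delta]}\|z\|$.

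For $0\le t\le\delta/2$, doubling gives $\|z(t)\|\le(z_*+\Delta')/2$. For $\delta/2\le t\le\delta$, the identity $z(\delta)=0$ gives $\|z(t)\|\le\|z(\delta-t)\|+\Delta'$. Thus $z_*\le3\Delta'$, and $\|z\|\le4\Delta'$ on $[-\delta,\delta]$. Adding the coordinates of $g$ one at a time yields
$$\|w(g)-Bg\|\le5n\Delta'\le C\theta\sqrt\kappa\,(D+T),\qquad |g|\le\delta.\tag{9}$$

*Step 5: the linear part.* Let $r=\sqrt{\gamma/\kappa}$ and $\xi_k=k\min(1,r/|k|)$ for $k\ne0$. Then
$$\mathbb E(\xi_k\cdot v)^2|u\cdot v|^2\ge\gamma|u|^2\qquad(u\in\mathbb C^n).\tag{10}$$
To see this, treat the real and imaginary parts of $u$ separately. Use the definition of $\gamma$ if $|k|\le r$, and that of $\kappa$ otherwise.

For $\delta|k|\le\lambda$ and $|h|\le\delta$, we have $|e^{ik\cdot h}-1|\ge(1-\lambda)|\xi_k\cdot h|$ and $|\xi_k\cdot h|\le r\delta$. By (4), (9) and the triangle inequality,
$$\frac{\sqrt{\mathcal L_\delta}}{1-\lambda}\ge\Big(\mathbb E_h\sum_{k\ne0}(\xi_k\cdot h)^2\,\|\widehat{Bh}(k)\|_F^2\Big)^{1/2}-5n\Delta'\,r\delta .$$
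Each entry of $\widehat{Bh}(k)$ is a linear form in $h$, the function $Bh$ has mean zero, and $\mathbb Et^4=\delta^4/5$. By (10), the first term on the right is at least $\delta^2\sqrt{\gamma/5}\,\|B\|_{\rm HS}$. Dividing by $\delta\sqrt{\gamma/5}$ gives
$$\delta\|B\|_{\rm HS}\le\sqrt5\,T+C\theta(D+T).$$

Together with (8) and (9), this proves $D\le\sqrt5\,T+C\theta(D+T)$. Also $Z\le C\theta T$ by (6). For $\theta$ small enough in terms of $\varepsilon$, (4) gives $\mathcal E_\delta\le(10+\varepsilon)b^2T^2$. ∎

*Proof of Proposition 3.3(b).* For the encoder of Section 4.1, (2) gives
$$\mathcal L_\delta\le\tfrac25\,\delta^4\,\mathbb E(k\cdot v)^2(l\cdot v)^2.\tag{11}$$
It also gives $\mathcal E_\delta=(4-o(1))\delta^2|l|^2$ as $\delta\to0$. The directions of integer vectors are dense in the sphere. We may therefore choose $k,l$ with $\mathbb E(k\cdot v)^2(l\cdot v)^2/|l|^2$ arbitrarily close to $\gamma$. ∎

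*Proof of Proposition 3.3(c).* The support of $\nu$ lies in $\xi^\perp\cup u^\perp$ for some unit vectors $\xi,u$. We use Dirichlet's approximation theorem: for any line through the origin and any $R\ge1$, some nonzero integer vector of length at most $C_nR$ lies within $C_nR^{-1/(n-1)}$ of the line.

In particular, there are arbitrarily long $l\in\mathbb Z^n$ within $C_n|l|^{-1/(n-1)}$ of $\mathbb Ru$. (If this line is rational, take integer points on it.) For each such $l$, choose $k$ by applying the theorem to $\mathbb R\xi$ with $R=|l|$. On the support of $\nu$,
$$|k\cdot v|\,|l\cdot v|\le C_n|l|^{1-1/(n-1)}.$$
Use the encoder of Section 4.1 with $\delta=\eta/(|k|+|l|)$. Then $c_n\eta\le\delta|l|\le1$. So (2) gives the bound on $\mathcal E_\delta$, and (11) gives the bound on $\mathcal L_\delta$. ∎

### A.4 Latent size and bounded factors

*Proof of Proposition 4.1.* Let $r=\lceil\sqrt{n/2}\,\rceil$. Starting from $F_0=I$, we construct injective trigonometric polynomials $F_j:\mathbb T^j\to SO(4r)$ for $j\le n$.

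Consider the $2r$-dimensional subspaces that occur as the fixed space of some $F_{j-1}(y')F_{j-1}(y)^{-1}$. They form a semialgebraic set of dimension at most $2(j-1)$. The Grassmannian has dimension $4r^2\ge2n$, so some $2r$-dimensional subspace $E$ does not occur. Let $A_j$ vanish on $E$ and be an orthogonal complex structure on $E^\perp$. For $t\notin2\pi\mathbb Z$, the fixed space of $e^{tA_j}$ is exactly $E$.

Put $F_j(y,t)=e^{tA_j}F_{j-1}(y)$. If $F_j(y,t)=F_j(y',t')$, then $e^{(t-t')A_j}=F_{j-1}(y')F_{j-1}(y)^{-1}$. The choice of $E$ forces $t=t'$ in $\mathbb T$, and then $y=y'$.

Take $\Phi=F_n$. As a function of $x_j$, it has the form $Pe^{x_jA_j}P'$. So $M(te_j,x)=Pe^{tA_j}P^{-1}$ satisfies (1).

If a full-rank encoder predicts the coordinate directions, the row space of $\Phi(x)$ is constant. Its values then lie in a vector space of dimension $a^2$. Injectivity gives $a^2\ge n$ by invariance of domain.

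Finally, the rows of an injective equivariant encoder span a faithful real representation of $\mathbb T^n$ of dimension at most $a$. This is a sum of trivial lines and rotation planes. Fewer than $n$ characters have a nontrivial common kernel, so there are at least $n$ planes. ∎

*Proof of Proposition 4.2.* If condition 1 fails, every $v_j$ is orthogonal to one of two nonzero integer vectors $k,l$. The gimbal encoder then predicts these directions. For small $g$ with $l\cdot g\ne0$, its transition $M(g,\cdot)$ is nonconstant on every open set, so it is not equivariant.

If condition 2 fails for a quadratic form $Q$, take the plane rotation by the angle $Q(x)$. This angle is affine along each $v_j$. However, $Q(x+g)-Q(x)$ is nonconstant for some small $g$, so the encoder is not equivariant.

Now assume both conditions, and apply Lemma A.2 on $\mathbb R^p\times(0,1)^q$. For any basis $\mathcal B\subset\{v_1,\dots,v_N\}$, each $A_u$ is a linear combination of the $A_v$ with $v\in\mathcal B$. Hence $\big(\prod_{v\in\mathcal B}\partial_v\big)A_u=0$ in the sense of distributions.

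The polynomials $\prod_{v\in\mathcal B}(\zeta\cdot v)$ have no common zero $\zeta\in\mathbb C^n\setminus\{0\}$. Indeed, the $v_j$ annihilated by $\zeta$ lie in a real hyperplane, so the others contain a basis. By the Nullstellensatz, the ideal of these polynomials contains all monomials of some degree. All derivatives of $A_u$ of that order vanish, so $A_u$ is a polynomial. By periodicity, it does not depend on the first $p$ coordinates.

Write $A_i=A_{e_i}$. Whitening makes these matrices skew-symmetric, and equality of the mixed partial derivatives of $\Phi$ gives
$$\partial_iA_j-\partial_jA_i=[A_i,A_j].$$
The right side is orthogonal to $A_j$ in the Frobenius inner product. For $j\le p$ we have $\partial_jA_i=0$, so $\|A_j\|_F$ is constant. A polynomial of constant norm is constant, so $A_j$ is constant.

The equation $\partial_vA_v=0$ for a training direction $v$ now reads $\sum_{i,j>p}v^{(i)}v^{(j)}\partial_iA_j=0$, where $v^{(i)}$ are its coordinates. Condition 2 gives $\partial_iA_j+\partial_jA_i=0$ for $i,j>p$. Thus $2\partial_iA_j=[A_i,A_j]$, and the same norm argument shows that the remaining $A_j$ are constant. Therefore $\Phi(x+u)=e^{A_u}\Phi(x)$.

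Conditions 1 and 2 require $N\ge2n-1$ and $N\ge q(q+1)/2$, respectively. At or above its threshold, each holds on a nonempty Zariski-open set of tuples. The intersection of these two sets contains an integer point. ∎
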